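# Generalized Stokes system in a perforated domain: Realization of every coercive limit tensor with contrast of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which limit problems arise when an optimal control problem for the generalized Stokes system is homogenized in a periodically perforated domain with the Neumann condition on the holes. The coefficient matrix acts on each velocity component separately. The limit is described by a fourth-order tensor $B$ and a linear form $q$ that enters the limit pressure. Fix $n\ge2$ and a Lipschitz perforation of positive volume with connected fluid part. We show that every pair $(B,q)$ with $B$ positive definite, symmetric or not, is attained exactly. We also determine the pairs generated by matrices with given ellipticity bounds, up to a factor depending only on the cell. In particular, a symmetric $B$ is produced by two scalar viscosities whose ratio is comparable to its condition number, and this order is optimal. For constant viscosity we prove a sharp bound, for all such perforations of given porosity, which keeps $B$ comparable to a diagonal tensor.

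## 1 Introduction

This article concerns the optimal control problem (OCP) studied by Garg and Sardar [11]. Its state equation is the Stokes system with the Laplacian replaced by a scalar operator $\operatorname{div}(A(x/\varepsilon)\nabla)$, posed in a perforated domain with the Neumann condition on the holes. Their cell problem assigns to $A$ an effective tensor $B$ and a pressure correction $q(\xi)=A^0\xi:I$. Without the incompressibility constraint, the velocity components would decouple and $B$ would have only $n^2$ free entries out of $n^4$. We ask how much coupling the pressure alone can create. Which pairs $(B,q)$ occur for a given hole, and how large must the contrast of $A$ be?

The operator goes back to [4, Chapter 1] for domains without holes; see also [1]. For constant coefficients and Fourier-type conditions on the holes, the state equation was homogenized in [9, 8, 21]. The OCP in perforated domains was treated for scalar equations in [15]. These works pass from a given microstructure to its limit.

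The converse question has been studied mainly in elasticity. Milton and Cherkaev [19] realized all positive definite elasticity tensors with a sufficiently stiff and a sufficiently compliant phase. Camar-Eddine and Seppecher [6] determined the closure of the set of three-dimensional elasticity functionals. Both works concern symmetric tensors and use limits of infinite contrast. Mixtures with void are studied in [18, 5]. At finite contrast, there are descriptions for two incompressible phases in the plane [17] and, recently, for isotropic effective tensors [22, 23]. We know of no realization theorem for the present operator. Nor do we know one, in elasticity, that reaches all anisotropic tensors with the optimal order of contrast.

Let $\mathcal G(\alpha,\beta)$ be the set of pairs $(B,q)$ generated by matrices with ellipticity bounds $\alpha,\beta$. Let $\mathcal E(\alpha,\beta)$ be the set of all pairs satisfying

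$$\alpha|\xi|^2\le B\xi:\xi,\qquad |B\xi|^2+q(\xi)^2\le\beta\,B\xi:\xi\qquad(\xi\in\mathbb R^{n\times n}).\tag{1.1}$$

For every $n\geq 2$ and every perforation satisfying hypothesis (H) of Section 2, Theorem 7.1 gives a constant $C_*$, independent of $\alpha$ and $\beta$, such that

$$\mathcal E(C_*\alpha,\beta/C_*)\subset\mathcal G(\alpha,\beta)\subset\mathcal E(\alpha/C_*,C_*\beta).$$

No closure is taken, $B$ need not be symmetric, and the hole is prescribed. The volume fractions of the phases are not prescribed. Theorem 4.2 complements this by showing that, at fixed porosity, the shape of the holes cannot replace contrast.

We borrow two ideas: splitting a tensor into rank-one terms carried by separate mechanisms [19], and synthesizing a response by a network, with crossings removed in the plane [6, 13]. The main difficulty is to obtain estimates that are uniform in $B$ while respecting incompressibility. We overcome it with one network of fixed shape, in which only the directions of lamination depend on $B$.

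Sections 2 and 3 describe the domain, the OCP and the cell problem. Section 4 gives a priori estimates for $(B,q)$, and Section 5 constructs the network. Section 6 identifies the limit OCP, correcting a divergence constraint stated in [11]. Section 7 proves the main theorem.

## 2 Domain description and Notation

### 2.1 Domain description

Let $b_1,\dots,b_n$ be a basis of $\mathbb R^n$, $n\ge2$. It generates a lattice $\mathcal T$ with open cell $W$. Let $Y\subset\overline W$ be compact, and put

$$W^*=W\setminus Y,\qquad \Theta=|W^*|/|W|,\qquad \omega=\mathbb R^n\setminus(Y+\mathcal T).$$

We assume throughout:

**(H)** $Y$ has nonempty interior. The sets $\omega$, $W^*$ and $\omega\cap\operatorname{int}(\overline W\cup(b_i+\overline W))$, $1\le i\le n$, are nonempty, connected and Lipschitz.

For a bounded Lipschitz domain $\mathcal O$, set $\mathcal O^*_\varepsilon=\mathcal O\cap\varepsilon\omega$. Let $\widehat{\mathcal O}_\varepsilon$ be the interior of the union of the cells $\varepsilon(b+\overline W)$, $b\in\mathcal T$, with $\varepsilon(b+W)\subset\mathcal O$. Put $\Gamma_1^\varepsilon=\partial\mathcal O_\varepsilon^*\cap\widehat{\mathcal O}_\varepsilon$ and $\Gamma_0^\varepsilon=\partial\mathcal O^*_\varepsilon\setminus\Gamma_1^\varepsilon$.

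### 2.2 Notation

- $\langle\cdot\rangle$ is the mean over $W^*$, and a tilde denotes extension by zero.
- $\mathbb M=\mathbb R^{n\times n}$, $\mathbb M_0$ is the subspace of traceless matrices, and $(\nabla u)_{ij}=\partial_ju_i$.
- A coefficient matrix acts on $\xi\in\mathbb M$ row by row: $A(a\otimes\nu)=a\otimes A\nu$.
- $\mathcal A(\alpha,\beta)$ is the set of measurable periodic matrices with $\alpha|\lambda|^2\le A\lambda\cdot\lambda$ and $|A\lambda|^2\le\beta A\lambda\cdot\lambda$ for all $\lambda\in\mathbb R^n$, a.e.
- $R=e_1\otimes e_2-e_2\otimes e_1$.
- For $\ell\ne0$, $S_\ell=\{a\otimes\ell:a\cdot\ell=0\}\subset\mathbb M_0$, and $P_\ell$ is the orthogonal projection onto $S_\ell$.
- $H_\#$ is the space of periodic vector fields on $\omega$ that are $H^1$ on bounded parts of $\omega$.
- $V_\xi=\{u: u-\xi y\in H_\#,\ \operatorname{div}u=0\text{ in }\omega\}$.
- Outside Section 6, $C$ depends only on $W$, $Y$ and geometric choices fixed along the way. It never depends on $\alpha,\beta,B,q$.

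## 3 Problem description and Optimality condition

Let $A\in\mathcal A(\alpha,\beta)$, $A_\varepsilon=A(\cdot/\varepsilon)$, $\tau>0$ and $u_d\in L^2(\mathcal O)^n$. The OCP is to minimize

$$J_\varepsilon(\theta)=\frac12\int_{\mathcal O^*_\varepsilon}|u_\varepsilon-u_d|^2+\frac\tau2\int_{\mathcal O^*_\varepsilon}|\theta|^2\tag{3.1}$$

over $\theta\in L^2(\mathcal O_\varepsilon^*)^n$, subject to

$$\begin{cases}-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)+\nabla p_\varepsilon=\theta,\quad\operatorname{div}u_\varepsilon=0&\text{in }\mathcal O_\varepsilon^*,\\ \eta_\varepsilon\cdot A_\varepsilon\nabla u_\varepsilon-p_\varepsilon\eta_\varepsilon=0&\text{on }\Gamma_1^\varepsilon,\\ u_\varepsilon=0&\text{on }\Gamma_0^\varepsilon.\end{cases}\tag{3.2}$$

Here $\eta_\varepsilon$ is the outward normal. The velocity is the Lax–Milgram solution among divergence-free $H^1$ fields vanishing on $\Gamma^\varepsilon_0$. The unique optimal control is characterized by $\bar\theta_\varepsilon=-\bar v_\varepsilon/\tau$, where $\bar v_\varepsilon$ solves (3.2) with matrix $A^t_\varepsilon$ and source $\bar u_\varepsilon-u_d$ [16, Chapter 2].

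The map $\operatorname{div}:H_\#\to L^2(W^*)$ has a bounded right inverse. Indeed, extend the datum to $Y$ by the constant that makes its mean zero, and apply $\nabla\Delta^{-1}$ on the torus. Consequently each $V_\xi$ contains a field with $\langle|\nabla w|^2\rangle\le C|\xi|^2$. Moreover, there are $u^\xi\in V_\xi$, unique up to a constant, and a unique $\Pi^\xi\in L^2(W^*)$ such that

$$\langle(A\nabla u^\xi-\Pi^\xi I):\nabla\psi\rangle=0\qquad(\psi\in H_\#).\tag{3.3}$$

This is the cell problem of [11]. Define

$$A^0\xi=\langle A\nabla u^\xi\rangle,\qquad B\xi=A^0\xi-\langle\Pi^\xi\rangle I,\qquad q(\xi)=A^0\xi:I.$$

By (3.3),

$$B\xi:\zeta=\langle A\nabla u^\xi:\nabla w\rangle\qquad\text{for every }w\in V_\zeta.\tag{3.4}$$

Taking $w=u^\zeta$ identifies $B$ with the tensor of [11]. Taking for $w$ the corrector of $A^t$ shows that $A^t$ generates $B^t$. We write $\mathcal G(\alpha,\beta)$ for the set of pairs $(B,q)$ obtained from $A\in\mathcal A(\alpha,\beta)$.

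## 4 A priori estimates

**Lemma 4.1.** *We have $\mathcal G(\alpha,\beta)\subset\mathcal E(\alpha/C,C\beta)$.*

*Proof.* We have $u^\xi(y+b_i)-u^\xi(y)=\xi b_i$. Poincaré's inequality on two adjacent cells gives $|\xi|^2\le C\langle|\nabla u^\xi|^2\rangle\le C\alpha^{-1}B\xi:\xi$. By (3.4) and the definition of $q$,

$$|B\xi|^2+q(\xi)^2\le C\langle|A\nabla u^\xi|^2\rangle\le C\beta\,B\xi:\xi.\qquad\square$$

For symmetric $A$, let $A^N$ be the homogenized matrix of the scalar Neumann problem, so that $A^N\xi:\xi=\min_{\psi\in H_\#}\langle A(\xi+\nabla\psi):(\xi+\nabla\psi)\rangle$. The next estimate is a cross-property bound in the spirit of [12]. Its sharpness uses Hashin's coated spheres [14].

**Theorem 4.2.** *If $A\in\mathcal A(\alpha,\beta)$ is symmetric, then*

$$A^N\xi:\xi\le B\xi:\xi\le\frac\beta\alpha\,\frac{n-\Theta}{1-\Theta}\,A^N\xi:\xi .$$

*For $A=I$ and any $n\geq2$, $\Theta\in(0,1)$, the constant $(n-\Theta)/(1-\Theta)$ is the smallest one valid for all $Y$ satisfying (H).*

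*Proof.* Both forms are minima of the same energy, and $B$ has the smaller admissible set. This gives the lower bound and reduces the upper bound to $A=I$. Scale so that $|W|=1$, and put $\phi=1-\Theta$.

Let $z\in\xi y+H_\#$ be the unconstrained minimizer, $e=u^\xi-z$ and $\Pi=\Pi^\xi$. With integrals over $W^*$, set

$$X=\int|\nabla z|^2,\quad K=\int|\nabla e|^2,\quad P=\int\Pi^2,\quad m=\int\Pi.$$

Then $\Theta A^N\xi:\xi=X$, $\Theta B\xi:\xi=X+K$, and

$$\int\nabla e:\nabla\psi=\int\Pi\operatorname{div}\psi\qquad(\psi\in H_\#).\tag{4.1}$$

We may assume $K,P>0$. Taking $\psi=e$ gives $K=\int\Pi\operatorname{div}e=-\int(\Pi I-\nabla e):\nabla z$ and $\int|\Pi I-\nabla e|^2=nP-K$. Hence

$$K^2\le(nP-K)X.\tag{4.2}$$

Next take $\psi=\nabla\varphi$, where $\Delta\varphi=\widetilde\Pi-m$ on the torus. Put $s=P-m^2\ge\phi P$. We have $\int_W|\nabla\psi|^2=s$, and $|\nabla\psi|^2\ge m^2/n$ in $Y$. So (4.1) yields $s^2\le K(s-\phi m^2/n)$. With $x=P/s\in[1,1/\phi]$, this becomes

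$$\frac PK\le x-\frac\phi n\,x(x-1)\le\frac{n-1+\phi}{n\phi},$$

since the middle expression increases on $[1,1/\phi]$. Now (4.2) gives $K\le(n-1)X/\phi$, which is the upper bound.

For sharpness, take $\xi=I$ and finitely many disjoint closed balls $\mathcal B_i\subset W$ of total volume $\gamma$ close to $1$. Remove from each the concentric ball of relative volume $\phi'=\phi/\gamma$. In the shell of centre $c_i$ and outer radius $\rho_i$, use the trial field

$$c_i+\frac{n-1+\phi'\rho_i^n|y-c_i|^{-n}}{n-1+\phi'}\,(y-c_i),$$

and use $y$ elsewhere. This gives

$$X\le n\gamma\,\frac{(n-1)(1-\phi')}{n-1+\phi'}+n(1-\gamma).$$

The fluxes $F_i$ of $u^I$ out of the holes sum to $n$. Averaging $u^I$ over the orthogonal group in one shell does not increase its energy and produces the radial source flow. That flow has energy $\frac{n-1}n\frac{1-\phi'}{\phi'}F_i^2/|\mathcal B_i|$. By the Cauchy–Schwarz inequality, $X+K\ge n(n-1)(1-\phi')/(\gamma\phi')$. As $\gamma\to1$, the resulting lower bound for $(X+K)/X$ tends to $(n-1+\phi)/\phi$. $\square$

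For example, the form $|\xi|^2+(\Lambda-1)\xi_{11}^2$ requires $\beta/\alpha\ge\Lambda(1-\Theta)/(n-\Theta)$ for symmetric $A$, whatever the hole. To see this, compare $\xi=e_1\otimes e_1$ with $\xi=e_2\otimes e_1$.

## 5 The method of laminates and networks

### 5.1 Laminates

A *material* is a symmetric positive definite operator $\mathbb C$ on $\mathbb M_0$, and we write $\mathbb C[\xi]=\mathbb C\xi:\xi$. Positive numbers are materials. A *medium* is a bounded, uniformly positive periodic field of materials $\mathbb C(y)$, together with a bounded periodic function $s(y)$. Its bilinear form is

$$\mathfrak a(u,w)=\langle(\mathbb C\nabla u+sR\nabla u):\nabla w\rangle.$$

Its corrector $u^\xi\in V_\xi$ satisfies $\mathfrak a(u^\xi,w)=0$ for all $w\in V_0$. Its *effective pair* is

$$\Big((\xi,\zeta)\mapsto\mathfrak a(u^\xi,u^\zeta),\quad \xi\mapsto\langle sR\nabla u^\xi:I\rangle\Big).$$

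If $\mathbb C=a(y)$ is scalar, this is the pair $(B,q)$ of $A=aI+sR$.

For $0<\vartheta<1$, define the laminate $\mathcal L=\mathcal L(\mathbb C',\mathbb C'';\ell,\vartheta)$ by

$$\mathcal L[\xi]=\min_{\eta\in S_\ell}\Big\{\vartheta\,\mathbb C'[\xi+(1-\vartheta)\eta]+(1-\vartheta)\,\mathbb C''[\xi-\vartheta\eta]\Big\}.$$

For scalars,

$$\mathcal L(\alpha,\beta;\ell,\vartheta)=\Big(\frac\vartheta\alpha+\frac{1-\vartheta}\beta\Big)^{-1}P_\ell+\big(\vartheta\alpha+(1-\vartheta)\beta\big)(1-P_\ell).\tag{5.1}$$

A *family* consists of media $(\mathbb C_t,s_t)$, indexed by a compact metric space, that are uniformly bounded, uniformly positive and continuous in $t$ with values in $L^1$. By the energy estimate, its effective pairs are continuous in $t$. The next lemma is the lamination argument of Murat and Tartar [20], with a pressure and a parameter.

**Lemma 5.1.** *Consider a family and an open set $U\subset W^*$. Suppose that on $U$ each $s_t$ is constant and $\mathbb C_t=\mathcal L(\mathbb C',\mathbb C'';\ell,\vartheta_t)$, with $\vartheta_t$ continuous. In $U$, replace $\mathbb C_t$ by $\mathbb C'$ where the fractional part of $m\,\ell\cdot y$ is below $\vartheta_t$, and by $\mathbb C''$ elsewhere. For each $m$ this is again a family. As $m\to\infty$, its effective pairs converge to the original ones, uniformly in $t$.*

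*Proof.* The first assertion is clear. For the second it suffices to consider sequences $t_m\to t$. Let $\mathbb C^m$ be the layered field with parameter $t_m$, and $u_m$ its corrector for a given $\xi$. The pressures $\Pi_m$ are bounded in $L^2$, by the right inverse of the divergence. Along a subsequence, $\nabla u_m\rightharpoonup\nabla u$ and $\sigma_m:=\mathbb C^m\nabla u_m\rightharpoonup\sigma$. Outside $U$ we have $\sigma=\mathbb C_t\nabla u$. In $U$, the field $\sigma_m-\Pi_mI$ is divergence-free, because $\operatorname{div}(R\nabla u_m)=0$.

Fix $\zeta\in\mathbb M_0$. Let $\zeta',\zeta''$ be the two optimal matrices in the definition of $\mathcal L[\zeta]$, for $\vartheta_{t_m}$. Let $Z_m$ take these values in the two kinds of layers. Then $Z_m$ is a traceless gradient, $Z_m\rightharpoonup\zeta$, and $\mathbb C^mZ_m\rightharpoonup\mathbb C_t\zeta$ in $U$. By optimality, $(\mathbb C'\zeta'-\mathbb C''\zeta'')\ell$ is parallel to $\ell$. So $\mathbb C^mZ_m-\pi_mI$ is divergence-free for a bounded two-valued function $\pi_m$. Apply the div–curl lemma to both sides of

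$$(\sigma_m-\Pi_mI):Z_m=\nabla u_m:(\mathbb C^mZ_m-\pi_mI).$$

This gives $\sigma=\mathbb C_t\nabla u$ in $U$ as well. Also $s_{t_m}\nabla u_m\rightharpoonup s_t\nabla u$. Thus $u$ is the limit corrector. Testing with a fixed element of $V_\zeta$, $\zeta\in\mathbb M$, shows that the tensors converge, and the linear forms converge by their definition. $\square$

### 5.2 Networks

A *network* is a periodic graph $\Gamma\subset\omega$, finite modulo $\mathcal T$, whose edges are simple polygonal arcs meeting only at common endpoints. Each edge $e$ has endpoints $x_e^\pm$ and receives a *label* $\ell_e\in\mathbb R^n$, shared by its translates. A *$\xi$-motion* assigns a velocity $U(x)\in\mathbb R^n$ to each vertex, with $U(x+b)=U(x)+\xi b$ for $b\in\mathcal T$. Its *defect* is

$$\operatorname{def}U=\max_e|\ell_e\cdot(U(x_e^+)-U(x_e^-))|.$$

**Lemma 5.2.** *Let $D_1,\dots,D_N\subset W^*$ be disjoint closed parallelepipeds, and let $x_1,\dots,x_K$ be distinct points of their boundaries. There is a network with the $x_j$ among its vertices, meeting the $D_k$ only at these points. Each edge $e$ contains a segment parallel to a coordinate vector $d_e$, and the following holds.*

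*For all linear maps $L_j:\mathbb M\to\mathbb R^n$ of norm at most $1$, there are labels with $\ell_e\cdot d_e=1$ and $|\ell_e|\le3$ such that:*

*(i) there are $\xi$-motions $U^\xi$, linear in $\xi$, with zero defect, $U^\xi(x_j)=L_j\xi$ and $|U^\xi(x)-\xi x|\le C|\xi|$;*

*(ii) every $0$-motion satisfies $|U(x_i)-U(x_j)|\le C\operatorname{def}U$.*

*The network, the vectors $d_e$ and $C$ do not depend on the $L_j$.*

*Proof.* **Step 1: The abstract graph.** Start from a vertex $x_0$ with $U^\xi(x_0)=0$. Add vertices one at a time. Each is joined to translates of earlier vertices by $n$ edges whose labels form a basis. Zero defect then determines $U^\xi$ at the new vertex.

Say that a linear form $\gamma(\xi)$ is *stored in slot $i$* if it is the $i$-th component of $U^\xi$ at some vertex. Initially $0$ is stored in every slot, and $(\xi b_j)_i$ is stored in slot $i$ at $x_0+b_j$. We use three operations.

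- *Assembly.* Suppose that $\gamma_i$ is stored in slot $i$ for each $i$. Edges labelled $e_1,\dots,e_n$ produce a vertex with velocity $(\gamma_1,\dots,\gamma_n)$.
- *Transfer.* Suppose that $\gamma$ is stored in slot $i$, that $m\ne i$, and that $t\in[-\frac14,\frac14]\cup\{1\}$. Join a new vertex to the storing vertex with label $e_i$. Join it to $x_0$ with the labels $e_m-te_i$ and $e_r$, $r\ne i,m$. This stores $t\gamma$ in slot $m$.
- *Addition.* Assemble $(\gamma,\gamma',0,\dots,0)$. Join a new vertex to that vertex with label $e_1+e_2$, and to $x_0$ with labels $e_2,\dots,e_n$. This stores $\gamma+\gamma'$ in slot $1$.

Transfers with $t=1$ copy a stored form into any slot. There is an integer $K_0$, depending only on the lattice, such that every form of norm at most $1$ equals $K_0\sum t_{ij}(\xi b_j)_i$ with $|t_{ij}|\le\frac14$. Hence a fixed sequence of operations, ending with assemblies at $x_1,\dots,x_K$, produces the velocities $L_j\xi$. Only the numbers $t$ depend on the $L_j$.

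Take $d_e=e_m$ for the labels $e_m$ and $e_m-te_i$, and $d_e=e_1$ for $e_1+e_2$. The label matrix at each new vertex has uniformly bounded inverse. Induction over the vertices gives (i), and gives $|U(x)-U(x_0)|\le C\operatorname{def}U$ for $0$-motions.

**Step 2: Embedding.** The complement in $\omega$ of the translates of the $D_k$ is connected. Place the remaining vertices there and draw the edges in general position. For $n\ge3$ no crossings occur. For $n=2$ there are finitely many transversal crossings modulo $\mathcal T$.

At a crossing of $e$ with $e'$, delete a short piece of $e'$ and make its ends new vertices $z,z'$. Join these by two disjoint short arcs, each crossing $e$ once, and make the two crossing points vertices $y_\pm$. Label both halves of the arc through $y_\pm$ by $\ell_\pm=e_1\pm2e_2$, with $d_e=e_1$. The pieces of $e$ and $e'$ keep their labels. Every label $\ell$ of Step 1 satisfies $|\det(\ell,\ell_\pm)|\ge\frac12$.

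To extend $U^\xi$, give $z$ and $z'$ the velocity of one endpoint of the original edge $e'$. Then solve

$$\ell_\pm\cdot U^\xi(y_\pm)=\ell_\pm\cdot U^\xi(z),\qquad\ell_e\cdot U^\xi(y_\pm)=\ell_e\cdot U^\xi(x_e^-).$$

This preserves (i). Conversely, $\ell_+$ and $\ell_-$ are independent, so $|U(z)-U(z')|\le C\operatorname{def}U$ for every motion. The old defect is therefore at most $C$ times the new one, which preserves (ii).

Finally, a small bend in each edge provides a segment parallel to $d_e$. $\square$

### 5.3 Velocity fields

Put

$$\nu_1=e_1,\quad\nu_2=e_1+e_2,\quad a_1=e_2,\quad a_2=e_1-e_2,\quad M_i=a_i\otimes\nu_i\in S_{\nu_i}.$$

Direct computation gives

$$|M_1|=1,\qquad RM_1:M_2=1,\qquad RM_1:I=-1,\qquad RM_2:I=2.\tag{5.2}$$

Fix distinct points $y^1,\dots,y^N\in W^*$ and a small $\rho\le\frac13$. Near $y^k$ use the coordinates $z_i=\nu_i\cdot(y-y^k)/\rho$ for $i=1,2$, and $z_j=(y-y^k)_j/\rho$ for $j\ge3$. Define

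$$D_k=\{|z_1|,|z_2|\le2,\ |z_j|\le1\text{ for }j\ge3\},\qquad Q_k=\{|z_j|<1\text{ for all }j\}.$$

Let $\Gamma$ be the network of Lemma 5.2 whose points $x_j$ are the four *terminals* $z=(\pm2,\pm2,0,\dots,0)$ of each $D_k$. Let $\Sigma$ be the union of $\Gamma$ and the translates of the $D_k$.

Choose a point $m_e$ on each edge, periodically, and $r_1>0$ as follows. The balls $B(m_e,2r_1)$ are disjoint, lie in $\omega$, contain no vertex, and meet $\Sigma$ only in a diameter parallel to $d_e$. Put $G_e=B(m_e,r_1)$. For small $r$, let $\Gamma_r$ be the $r$-neighbourhood of $\Gamma$.

Given labels, define a periodic field of subspaces of $\mathbb M_0$ by

$$E(y)=\begin{cases}S_{\ell_e}&\text{in }\Gamma_r\cap G_e,\\ \{0\}&\text{in the rest of }\Gamma_r,\\ \sum_{i\le2,\ |z_i|<1}S_{\nu_i}&\text{in }D_k,\\ \mathbb M_0&\text{elsewhere}.\end{cases}$$

For small $r$, the set $\Gamma_r$ meets $D_k$ only near the terminals, where both definitions give $\{0\}$. Set $\mathcal D(w)=\langle\operatorname{dist}(\nabla w,E)^2\rangle^{1/2}$.

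**Proposition 5.3.** *There are $r$ and $C$ with the following property. For all linear forms $f_k,g_k$ on $\mathbb M$ of norm at most $1$, the labels can be chosen so that:*

*(a) there are $v^\xi\in V_\xi$ with $\nabla v^\xi\in E$ a.e., $\langle|\nabla v^\xi|^2\rangle\le C|\xi|^2$, and*

$$\nabla v^\xi=f_k(\xi)M_1+g_k(\xi)M_2\quad\text{in }Q_k;$$

*(b) every $w\in V_0$ satisfies $\big|\int_{Q_k}\partial_jw_i\big|\le C\,\mathcal D(w)$ for all $k$ and all $i,j\in\{1,2\}$.*

*Proof.* Apply Lemma 5.2 with $L=\rho(\pm f_ka_1\pm g_ka_2)$ at the terminal $(\pm2,\pm2,0,\dots,0)$ of $D_k$.

**Step 1: The field near $\Sigma$.** Let $h(z)=\max(-1,\min(1,z))$. Near $D_k$ put

$$v_0=\rho f_k(\xi)h(z_1)a_1+\rho g_k(\xi)h(z_2)a_2,$$

and extend by $v_0(y+b)=v_0(y)+\xi b$.

Fix a smooth function $H$ equal to $0$ on $(-\infty,-r_1/4]$ and to $1$ on $[r_1/4,\infty)$. Orient each edge so that it passes through $m_e$ in the direction $d_e$. Near the edge and inside $G_e$, put

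$$v_0=U^\xi(x_e^-)+H(\ell_e\cdot(y-m_e))\,\big(U^\xi(x_e^+)-U^\xi(x_e^-)\big).$$

Continue $v_0$ by the constants $U^\xi(x_e^\pm)$ along the rest of the edge.

Since $\ell_e\cdot d_e=1$ and $|\ell_e|\le3$, these definitions agree on the $r_2$-neighbourhood of $\Sigma$, for some small $r_2\le r_1/12$ independent of the labels. We take this neighbourhood to lie in $\omega$. Zero defect gives $\nabla v_0\in S_{\ell_e}$ in $G_e$. Thus $v_0$ is divergence-free, and $|\nabla v_0|+|v_0-\xi y|\le C|\xi|$.

**Step 2: Extension.** Take a fixed periodic cutoff $\chi$ supported in that neighbourhood and equal to $1$ within distance $r_2/2$ of $\Sigma$. Put $v_1=\xi y+\chi(v_0-\xi y)$. Fix a smooth periodic $\psi$ supported in the holes, with mean $1$ over $W$. On the torus $\mathbb T=\mathbb R^n/\mathcal T$, the function

$$\gamma=\operatorname{div}v_1-(\operatorname{tr}\xi)\psi$$

has mean zero and is supported in $F=\{\operatorname{dist}(\cdot,\Sigma)\ge r_2/2\}$.

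If $n\ge3$, then $\mathbb T\setminus\Sigma$ is connected. If $n=2$, it has finitely many components, and any two are linked by a chain of components adjacent along edges. In this case define, in $G_e$,

$$p_e=H'(\ell_e\cdot(y-m_e))\,\chi_0(d_e^\perp\cdot(y-m_e))\,\ell_e^\perp,$$

where $\chi_0\in C_c^\infty(-r_2,r_2)$ equals $1$ on $[-r_2/2,r_2/2]$. This field has compact support in $G_e$, and $\nabla p_e\in S_{\ell_e}$ within distance $r_2/2$ of the edge. Its divergence is $H'\chi_0'$. This is supported in $F$ and has integrals $1$ and $-1$ on the two sides of the edge. Subtracting from $v_1$ a combination of the $p_e$, with coefficients $O(|\xi|)$, we arrange that $\gamma$ has integral zero on every component.

In each component, enclose the part of $F$ it contains in a fixed smooth connected domain whose closure avoids $\Sigma$. Bogovskii's theorem states that on such a domain $\operatorname{div}:H_0^1\to L^2_0$ has a bounded right inverse, where $L^2_0$ denotes the functions of mean zero [10, Section III.3]. Solve $\operatorname{div}w=\gamma$ in this way and put $v^\xi=v_1-w$. Then $\operatorname{div}v^\xi=(\operatorname{tr}\xi)\psi$, which vanishes in $\omega$. Choose $r<r_2/2$ smaller than the distance from these domains to $\Sigma$. This proves (a).

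**Step 3: Proof of (b).** Wherever $E\subset S_\ell$, we have

$$|\nabla(\ell\cdot w)|\le|\ell|\operatorname{dist}(\nabla w,E).\tag{5.3}$$

Let $U(x)$ be the mean of $w$ over $B(x,r)$. This is a $0$-motion. We have $E\subset S_{\ell_e}$ on the $r$-neighbourhood of $e$. Sliding the ball along $e$ and using (5.3) gives $\operatorname{def}U\le C\mathcal D(w)$. By Lemma 5.2(ii), the velocities of any two terminals differ by at most $C\mathcal D(w)$.

On each strip $D_k\cap\{\pm z_2>1\}$ we have $E\subset S_{\nu_1}$. Each strip overlaps a terminal ball, on which $E=\{0\}$. By (5.3) and the Poincaré and trace inequalities, the means of $\nu_1\cdot w$ over the two faces $z_2=\pm1$ of $Q_k$ differ by at most $C\mathcal D(w)$. Since $\partial_{a_1}=\rho^{-1}\partial_{z_2}$,

$$\Big|\int_{Q_k}\nu_1\cdot(\nabla w)a_1\Big|\le C\mathcal D(w).$$

The strips $\{\pm z_1>1\}$ give the same bound for $\nu_2\cdot(\nabla w)a_2$. The forms $\nu_1\cdot\xi a_2$ and $\nu_2\cdot\xi a_1$ vanish on $S_{\nu_1}+S_{\nu_2}$, so they obey this bound too. These four forms span the same space as the entries $\xi_{ij}$, $i,j\le2$. $\square$

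## 6 Limit optimal control problem

The limit OCP is to minimize

$$J(\theta)=\frac\Theta2\int_{\mathcal O}|u-u_d|^2+\frac{\tau\Theta}2\int_{\mathcal O}|\theta|^2,\quad\text{where}\quad-\operatorname{div}(B\nabla u)=\theta,\quad u\in H_0^1(\mathcal O)^n.\tag{6.1}$$

Denote its solution by $(\bar u,\bar\theta)$. The following proposition is a standard adaptation of the arguments for the state equation in [9, 8, 21], and we claim no novelty for it. We include the proof because the limit stated in [11] is different.

**Proposition 6.1.** *As $\varepsilon\to0$, we have $\widetilde{\bar u_\varepsilon}\rightharpoonup\Theta\bar u$ and $\widetilde{\bar\theta_\varepsilon}\rightharpoonup\Theta\bar\theta$ in $L^2(\mathcal O)^n$, and $J_\varepsilon(\bar\theta_\varepsilon)\to J(\bar\theta)$. For every smooth domain $\mathcal O'\Subset\mathcal O$,*

$$\widetilde{\bar p_\varepsilon}\rightharpoonup\frac\Theta n\big(q(\nabla\bar u)-B\nabla\bar u:I\big)\quad\text{in }L^2(\mathcal O').$$

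*Proof.* Let $T_\varepsilon^*$ be the unfolding operator of [7]. We use two facts about $H^1$ fields $w_\varepsilon$ vanishing on $\Gamma_0^\varepsilon$. They satisfy a Poincaré inequality uniform in $\varepsilon$ [2, Lemma A.4]. If their gradients are bounded in $L^2$, then along a subsequence

$$T^*_\varepsilon w_\varepsilon\to w,\qquad T^*_\varepsilon\nabla w_\varepsilon\rightharpoonup\nabla w+\nabla_y\hat w\qquad\text{in }L^2(\mathcal O\times W^*),$$

with $w\in H_0^1(\mathcal O)^n$ and $\hat w\in L^2(\mathcal O;H_\#)$ [7].

The inequality $J_\varepsilon(\bar\theta_\varepsilon)\le J_\varepsilon(0)$ bounds $\bar\theta_\varepsilon$ in $L^2$, and hence $\bar u_\varepsilon$ and $\bar v_\varepsilon$ in $H^1$. Extend any $g\in L^2(\mathcal O'\cap\varepsilon\omega)$ into the holes by the constant that makes its mean zero, and apply Bogovskii's theorem in $\mathcal O'$. This shows that, for small $\varepsilon$, the state and adjoint pressures are uniquely defined and bounded in $L^2(\mathcal O'\cap\varepsilon\omega)$.

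Let $u,\hat u,\hat p$ be the unfolded limits of the state, and $v$ that of the adjoint state. Incompressibility gives $\operatorname{div}u+\operatorname{div}_y\hat u=0$ in $\mathcal O\times W^*$. Test (3.2) with $\varepsilon\varphi(x)\psi(x/\varepsilon)$, where $\varphi\in C_c^\infty(\mathcal O')$ and $\psi$ is smooth and periodic. It follows that, for a.e. $x$, the pair $(\nabla u(x)y+\hat u,\hat p)$ solves (3.3) with $\xi=\nabla u(x)$.

Test functions depending only on $x$ then give $-\operatorname{div}(B\nabla u)=-v/\tau$. Likewise, $-\operatorname{div}(B^t\nabla v)=u-u_d$. This is the optimality system of (6.1), whose solution is unique. The pressure formula follows from $n\langle\Pi^\xi\rangle=q(\xi)-B\xi:I$. Finally, the optimality system gives $2J_\varepsilon(\bar\theta_\varepsilon)=\int_{\mathcal O_\varepsilon^*}(u_d-\bar u_\varepsilon)\cdot u_d$, which tends to $\Theta\int_{\mathcal O}(u_d-\bar u)\cdot u_d=2J(\bar\theta)$. $\square$

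**Remark 6.2.** Theorem 7.1 of [11] asserts that $\operatorname{div}\bar u=0$. Its proof discards $\int_{W^*}\operatorname{div}_y\hat u$, which is the flux through the boundary of the hole and need not vanish. In fact, with $\mathscr L=-\operatorname{div}(B\nabla)$, every $u\in C_c^\infty(\mathcal O)^n$ is the limit optimal state for the target $u_d=u+\tau\mathscr L^*\mathscr Lu$.

## 7 Realization results

**Theorem 7.1.** *Let $n\ge2$ and assume (H). There is $C_*=C_*(W,Y)$ such that, for all $0<\alpha\le\beta$,*

$$\mathcal E(C_*\alpha,\beta/C_*)\subset\mathcal G(\alpha,\beta)\subset\mathcal E(\alpha/C_*,C_*\beta).$$

*Each pair in the first set is generated by a matrix $A=a(y)I+s(y)R$ taking finitely many values. If $B$ is symmetric with spectrum in $[C_*\alpha,\beta/C_*]$, then $(B,0)$ is generated by $A=a(y)I$ with $a$ taking only the values $\alpha$ and $\beta$.*

*Proof.* The second inclusion is Lemma 4.1. For the first, we show that

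$$\mathcal E(\alpha/\delta,\delta\beta)\subset\mathcal G(\alpha,2\beta)\tag{7.1}$$

for a small $\delta=\delta(W,Y)$. Replacing $\beta$ by $\beta/2$ then gives the inclusion. Below, $C$ is independent of $\delta$.

Fix $(B,q)\in\mathcal E(\alpha/\delta,\delta\beta)$ and put $\|\xi\|^2=B\xi:\xi$. The inequality $|B\xi|^2\le\delta\beta\|\xi\|^2$ says that $B-\frac{\delta\beta}2$ has operator norm at most $\frac{\delta\beta}2$. It therefore holds for $B^t$, and for the skew part $B^a=(B-B^t)/2$. Altogether,

$$\frac\alpha\delta|\xi|^2\le\|\xi\|^2\le\delta\beta|\xi|^2,\qquad|B^a\xi|^2\le\delta\beta\|\xi\|^2,\qquad q(\xi)^2\le\delta\beta\|\xi\|^2.\tag{7.2}$$

In particular, $\alpha\le\delta^2\beta$.

For a pair $t=(X,\varphi)$ consisting of a tensor and a linear form, let $|t|_*$ be the least number such that

$$|X\xi:\zeta|\le|t|_*\|\xi\|\|\zeta\|,\qquad|\varphi(\xi)|\le|t|_*\sqrt{\delta\beta}\,\|\xi\|.$$

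Put $d=n^2$, $t_0=1/(2d)$ and $T=\{t:|t|_*\le t_0\}$. We shall realize $(B,q)+t$ approximately for every $t\in T$, and then remove the error by a fixed point argument.

**Step 1: Decomposition.** Let $\kappa=|Q_k|/|W^*|$. Each box $D_k$ will carry forms $f_k,g_k$ and will be of one of two kinds.

- A *damper* has $g_k=0$ and a coefficient $c_k>0$. It contributes $\kappa c_kf_k(\xi)f_k(\zeta)$ to the tensor and nothing to the linear form.
- A *gyrator* has a real coefficient $s_k$. It contributes $\kappa s_k\big(f_k(\xi)g_k(\zeta)-g_k(\xi)f_k(\zeta)\big)$ to the tensor and $\kappa s_k(2g_k-f_k)$ to the linear form.

**Claim.** *There is a list of $N=N(n)$ boxes whose contributions sum to $(B,q)+t$ for all $t\in T$. The forms are independent of $t$, with $|f_k|=1$ and $|g_k|\le1$. The coefficients are affine in $t$. If $\mu_k$ is the maximum over $T$ of the modulus of the $k$-th coefficient, then*

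$$\mu_k^2\big(f_k(\xi)^2+g_k(\xi)^2\big)\le C\delta\beta\|\xi\|^2,\qquad\mu_k\le C\delta\beta,\qquad c_k(t)\ge\frac{\alpha}{C\delta}.\tag{7.3}$$

*Proof of the Claim.* The second bound follows from the first and (7.2), so we check the other two. Diagonalize the symmetric part of $B$:

$$\|\xi\|^2=\sum_{i=1}^dx_i(\xi)^2,\qquad x_i=\sqrt{\lambda_i}\,h_i,$$

with orthonormal forms $h_i$ and $\lambda_i\in[\alpha/\delta,\delta\beta]$. Write $X\xi:\zeta=\sum X_{ij}x_i(\xi)x_j(\zeta)$ and $\varphi=\sqrt{\delta\beta}\sum\varphi_ix_i$. Then $|X_{ij}|,|\varphi_i|\le t_0$. Let $X^s$ and $X^a$ be the symmetric and skew parts of $X$.

The quadratic form of $B+X$ equals

$$\sum_i\big(1+X_{ii}-2(d-1)t_0\big)x_i^2+\sum_{i<j}\sum_\pm\Big(t_0\pm\tfrac12X^s_{ij}\Big)(x_i\pm x_j)^2.$$

Each term has the form $\gamma x^2$, with $\gamma\in[t_0/2,2]$, $\alpha/\delta\le|x|^2\le2\delta\beta$ and $x(\xi)^2\le2\|\xi\|^2$. Assign to it the damper with $f=x/|x|$ and $c=\gamma|x|^2/\kappa$. This satisfies (7.3).

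Two gyrators with forms $(f,g)$ and $(-f,-g)$ and the same coefficient $s$ contribute $2\kappa s\,f\wedge g$ to the tensor and nothing to the linear form. Here $(f\wedge g)(\xi,\zeta)=f(\xi)g(\zeta)-g(\xi)f(\zeta)$. The normal form of a skew operator gives $B^a=\sum\sigma_m f'_m\wedge g'_m$ with orthonormal forms, and

$$\sum\sigma_m^2\big(f'_m(\xi)^2+g'_m(\xi)^2\big)=|B^a\xi|^2\le\delta\beta\|\xi\|^2.$$

Also $X^a=\sum_{i<j}X^a_{ij}\sqrt{\lambda_i\lambda_j}\,h_i\wedge h_j$, and $\lambda_i\lambda_j\big(h_i(\xi)^2+h_j(\xi)^2\big)\le\delta\beta\|\xi\|^2$. Use two gyrators for each of these terms.

Finally, a gyrator with forms $(-f,0)$ contributes $\kappa sf$ to the linear form and nothing to the tensor. Use one for $q$ and one for each term $\varphi_i\sqrt{\delta\beta\lambda_i}\,h_i$. They satisfy (7.3) by (7.2). Zero coefficients are allowed for gyrators. This proves the Claim.

The boxes, the network and $\kappa$ depend only on $N$ and the cell, so they are fixed before $\delta$. Take $\delta$ so small that, for all $t\in T$,

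$$2\alpha\le c_k(t)<\beta,\qquad\alpha_k:=\alpha+\mu_k^2/\beta\le\beta.$$

**Step 2: The media.** Apply Proposition 5.3 to the forms $f_k,g_k$. Outside the sets $Q_k$, put $s=0$ and

$$\mathbb C=\begin{cases}\alpha&\text{where }E=\mathbb M_0,\\ \beta&\text{where }E=\{0\},\\ \mathcal L(\alpha,\beta;\ell,\frac12)&\text{where }E=S_\ell.\end{cases}$$

In the set $Q_k$ of a damper, put $s=0$ and $\mathbb C=\mathcal L(\alpha,\beta;\nu_1,\vartheta)$. Choose $\vartheta$ so that the harmonic mean in (5.1) equals $c_k(t)$. Then $0<\vartheta\le\frac12$, so the arithmetic mean is at least $\beta/2$.

In the set $Q_k$ of a gyrator, put $s=s_k(t)$ and

$$\mathbb C=\mathcal L\big(\alpha_k,\ \mathcal L(\alpha_k,\beta;\nu_1,\tfrac12);\ \nu_2,\tfrac12\big).$$

This material satisfies

$$\mathbb C[\xi]\ge\frac\beta4\operatorname{dist}(\xi,S_{\nu_1}+S_{\nu_2})^2,\qquad\mathbb C[fM_1+gM_2]\le C\alpha_k(f^2+g^2).\tag{7.4}$$

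For the first bound, drop the first term in the definition of $\mathcal L$ and use (5.1). For the second, take $\eta=2gM_2$.

These media form a family indexed by $T$.

**Step 3: Their effective pairs.** Write $\mathfrak a=\mathfrak a_0+\mathfrak a_1$, where

$$\mathfrak a_1(u,w)=\frac1{|W^*|}\Big(\sum_{\rm dampers}c_k\int_{Q_k}P_{\nu_1}\nabla u:\nabla w+\sum_{\rm gyrators}s_k\int_{Q_k}R\nabla u:\nabla w\Big).$$

Then $\mathfrak a_1(w,w)\ge0$, and $\mathfrak a_0$ is symmetric and nonnegative. Write $|w|_0=\mathfrak a_0(w,w)^{1/2}$. By (5.1), (7.2)–(7.4) and Proposition 5.3(a),

$$|w|_0^2\ge\frac\beta4\mathcal D(w)^2,\qquad|v^\xi|_0^2\le C\alpha|\xi|^2+\frac C\beta\sum_k\mu_k^2\big(f_k(\xi)^2+g_k(\xi)^2\big)\le C\delta\|\xi\|^2.\tag{7.5}$$

By (5.2) and the Claim,

$$\mathfrak a_1(v^\xi,v^\zeta)=(B+X)\xi:\zeta,\qquad\langle sR\nabla v^\xi:I\rangle=(q+\varphi)(\xi).\tag{7.6}$$

On $Q_k$, the matrices $P_{\nu_1}\nabla v^\xi$ for a damper and $R\nabla v^\xi$ for a gyrator are constant. They vanish outside the upper left $2\times2$ block. For $w\in V_0$, Proposition 5.3(b) and (7.3) therefore give

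$$|\mathfrak a_1(v^\xi,w)|+|\mathfrak a_1(w,v^\xi)|\le C\sqrt{\delta\beta}\,\|\xi\|\,\mathcal D(w).$$

Together with (7.5), this yields

$$|\mathfrak a(v^\xi,w)|+|\mathfrak a(w,v^\xi)|\le C\sqrt\delta\,\|\xi\|\,|w|_0\qquad(w\in V_0).\tag{7.7}$$

Let $u^\xi$ be the corrector of the medium and take $w=u^\xi-v^\xi$. Then $|w|_0^2\le\mathfrak a(w,w)=-\mathfrak a(v^\xi,w)$, so $|w|_0\le C\sqrt\delta\|\xi\|$. Since $\mathfrak a(u^\xi,u^\zeta)=\mathfrak a(u^\xi,v^\zeta)$, we obtain from (7.5)–(7.7)

$$\big|\mathfrak a(u^\xi,u^\zeta)-(B+X)\xi:\zeta\big|=\big|\mathfrak a_0(v^\xi,v^\zeta)+\mathfrak a(w,v^\zeta)\big|\le C\delta\|\xi\|\|\zeta\|.$$

Similarly, by Proposition 5.3(b) and the bound $\mu_k\le C\delta\beta$,

$$\big|\langle sR\nabla u^\xi:I\rangle-(q+\varphi)(\xi)\big|\le C\delta\beta\,\mathcal D(w)\le C\delta\sqrt{\delta\beta}\,\|\xi\|.$$

Thus the effective pair lies within $C\delta$ of $(B,q)+t$ in the norm $|\cdot|_*$. We now fix $\delta$ with $C\delta\le t_0/2$.

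**Step 4: Exact realization.** Apply Lemma 5.1 to each laminated region in turn. In a gyrator, apply it first to the outer lamination and then to the inner one. The outer layers do not depend on $t$, so the lemma applies at the second stage.

After finitely many steps we obtain a family of scalar media, that is, matrices $A_t=a_tI+s_tR$. Their pairs $\Phi(t)$ are continuous in $t$. Taking the layers fine enough at each step, we have

$$|\Phi(t)-(B,q)-t|_*\le t_0\qquad(t\in T).$$

The map $t\mapsto t+(B,q)-\Phi(t)$ sends the ball $T$ continuously into itself. By Brouwer's theorem it has a fixed point $t^*$, and then $\Phi(t^*)=(B,q)$.

We have $\alpha\le a_t\le\beta$. In a gyrator, $s_t^2/a_t\le\mu_k^2/\alpha_k\le\beta$, and elsewhere $s_t=0$. Hence

$$|A_t\lambda|^2\le(a_t^2+s_t^2)|\lambda|^2\le2\beta\,A_t\lambda\cdot\lambda,$$

so $A_t\in\mathcal A(\alpha,2\beta)$. This proves (7.1).

If $B$ is symmetric and $q=0$, restrict $T$ to symmetric $X$ and $\varphi=0$, and use only the dampers. Then $s_t=0$ and $a_t\in\{\alpha,\beta\}$. The tensors produced are symmetric and the linear forms vanish, so Brouwer's theorem applies in this smaller ball. This proves the last assertion. $\square$

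**Corollary 7.2.** *Let $n\ge2$ and assume (H).*

*(i) A pair $(B,q)$ is generated by some bounded, uniformly elliptic periodic $A$ if and only if $B\xi:\xi>0$ for all $\xi\ne0$. Hence every problem (6.1) with such a $B$ is a limit of the problems (3.1)–(3.2), in the sense of Proposition 6.1. The limit pressure can be prescribed independently as any linear form in $\nabla\bar u$. The matrix $A$ does not depend on $\mathcal O$, $\tau$ or $u_d$.*

*(ii) Let $B$ be symmetric and positive definite, with condition number $\Lambda$. Then $B$ is generated by two scalar viscosities of ratio $C_*^2\Lambda$. Every $A\in\mathcal A(\alpha,\beta)$ generating $B$ has $\beta/\alpha\ge\Lambda/C_*^2$.*

*Proof.* Every pair with $B$ positive definite satisfies (1.1) for some $\alpha$ and $\beta$. So (i) follows from Theorem 7.1 and Proposition 6.1. For (ii), let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $B$, and take $\alpha=\lambda_{\min}/C_*$ and $\beta=C_*\lambda_{\max}$. The lower bound follows from the second inclusion of Theorem 7.1. $\square$

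**Remark 7.3.** Theorem 7.1 also holds for $Y=\emptyset$, with $B$ and $q$ defined on $\mathbb M_0$ and $B$ given by (3.4). Take $d=n^2-1$ and normalize the pressures to have mean zero. The function $\psi$ in Proposition 5.3 is not needed, since $\operatorname{tr}\xi=0$. The rest of the proof is unchanged.

## 8 Conclusions

For a prescribed perforation satisfying (H), positivity is the only restriction on the effective tensor of the generalized Stokes system, and there is no restriction on the pressure correction. The attainable set is the explicit set (1.1), up to a factor independent of the contrast. For constant viscosity, the effective tensor stays within the sharp factor $(n-\Theta)/(1-\Theta)$ of a diagonal one. We have not determined the best constant $C_*$. We have also not treated prescribed volume fractions or the Stokes system written with the symmetric gradient.
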